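# A Short Proof of the Supermodularity Bounds for Region-Restricted Sensor Placement Based on Gaussian Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the two approximate supermodularity bounds of Nishida, Ueno, Koyama, and Saruwatari for sensor placement with separate candidate and estimation regions. The bounds concern the mean squared error and the conditional entropy of a Gaussian process observed in white noise. As in the original statements, the prior covariance at the candidate positions must be positive definite, and the entropy bound requires the same at the estimation positions. We prove one inequality for a regularized log determinant by comparing its partial derivatives, and obtain the two bounds as its limits. The mean-squared-error bound is recovered exactly, and the entropy bound is obtained with one loss factor removed. The argument also avoids a step of the published entropy proof in which a matrix inequality is reversed.**

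***Index Terms*—Sensor placement, Gaussian process, greedy algorithms, approximate supermodularity, conditional entropy.**

## I. Introduction

Sensors often have to be installed in one region while the field of interest lies in another. Nishida *et al.* [1] formulated this problem for Gaussian processes (GPs), with the mean squared error (MSE) and the conditional entropy as cost functions. Neither cost is supermodular in general, so the classical guarantee for greedy selection [2] does not apply. The main theoretical results of [1], its Theorems 2 and 3, bound how far each cost is from being supermodular.

The two bounds are proved separately in [1]. Both proofs start from rank-1 update formulas, and the entropy proof further needs two-sided estimates of the logarithm and a block-matrix argument. In this paper, we show that both bounds follow from one monotonicity property of the posterior covariance.

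### A. Prior Work

Greedy guarantees for approximately submodular functions were developed by Das and Kempe [3] and by Chamon and Ribeiro [4], [5]. For the MSE, the shortest earlier argument that we know is that of Chamon, Pappas, and Ribeiro [6, Lemma 3 and Theorem 3]. It encloses the gain of a sensor between two multiples of a quantity that decreases as sensors are added. It gives the MSE bound of [1] when the two regions coincide, and it adapts readily to a weighted trace. Our proof borrows this enclosure idea. Related bounds appear in [5] for a weighted trace and in [7] for GP variance reduction, and the gains of the trace are compared with those of the log determinant in [8].

For the entropy, Krause and Guestrin [9] showed that the information gain is submodular under a conditional independence assumption and can fail to be so otherwise. Jagalur-Mohan and Marzouk [10] bounded a different parameter, the submodularity ratio, for linear Gaussian models. We know of no proof of the entropy bound of [1] other than the one given there, which contains a gap (Section III-B).

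We also use a known way of studying diminishing returns, namely, through derivatives of a continuous extension. It appears in [6] and [11], and the ratio of partial derivatives at ordered points defines weak DR-submodularity in [12].

### B. Our Contributions

Assume that the prior covariance at the candidate positions is positive definite and that the two regions are not uncorrelated. Our contributions are then as follows.

- We prove a supermodularity bound for a regularized log determinant. The proof consists of one matrix identity, one derivative, and one integration. It needs no formula for the gain of adding a sensor.
- We obtain the MSE bound of [1] by letting the regularization tend to infinity.
- If the prior covariance at the estimation positions is also positive definite, we obtain a strengthened form of the entropy bound of [1] by letting the regularization tend to zero.

No result of [1] is assumed. The model is described in Section II, and the theorems are stated and discussed in Section III. The proofs are in the appendices.

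### C. Notations

For Hermitian matrices, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite, and $\lambda_{\min}(\mathbf X)$ and $\lambda_{\max}(\mathbf X)$ are the extreme eigenvalues. Inequalities between vectors hold entrywise. We write $\mathbf e_j$ for the $j$th unit vector, $\mathbf 1_{\mathcal S}$ for the indicator vector of a set $\mathcal S$, and $\partial_j$ for $\partial/\partial w_j$. Only textbook matrix facts [13] are used.

## II. Problem Statement

### A. Field Estimation and Estimation Error

Let $\mathcal C$ be a set of $N$ candidate positions, identified with $\{1,\dots,N\}$, and let $\mathcal E$ be a set of $M$ estimation positions. The field is a complex GP whose prior covariance between two sets of positions is $\mathbf K_{\mathcal A,\mathcal B}$. Each sensor observes the field in independent Gaussian noise of variance $\lambda>0$. For sensors at $\mathcal S\subseteq\mathcal C$, the error covariance at $\mathcal E$ is

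$$
\boldsymbol\Sigma_{\mathcal E}(\mathcal S)=\mathbf K_{\mathcal E,\mathcal E}-\mathbf K_{\mathcal E,\mathcal S}(\mathbf K_{\mathcal S,\mathcal S}+\lambda\mathbf I)^{-1}\mathbf K_{\mathcal S,\mathcal E}. \tag{1}
$$

Throughout, $\mathbf K:=\mathbf K_{\mathcal C,\mathcal C}$ is positive definite. We also assume $\mathbf K_{\mathcal E,\mathcal C}\ne\mathbf 0$, since otherwise (1) is constant and the bounds of [1] contain $0/0$. Define

$$
\mathbf T=\mathbf K_{\mathcal E,\mathcal C}\mathbf K^{-1},\qquad
\bar{\mathbf K}=\mathbf T^{\mathsf H}\mathbf T,\qquad
\mathbf R_0=\mathbf K_{\mathcal E,\mathcal E}-\mathbf T\mathbf K\mathbf T^{\mathsf H}.
$$

The matrix $\bar{\mathbf K}$ is the same as in [1]. We have $\mathbf R_0\succeq\mathbf 0$ because it is a Schur complement of the joint prior covariance.

For $\mathbf w\in[0,1]^N$, let

$$
\mathbf V_{\mathbf w}=\left(\mathbf K^{-1}+\lambda^{-1}\operatorname{diag}(\mathbf w)\right)^{-1}.
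$$

Since inversion reverses the order of positive definite matrices,

$$
\mathbf V_{\mathbf 1}\preceq\mathbf V_{\mathbf w'}\preceq\mathbf V_{\mathbf w}\preceq\mathbf V_{\mathbf 0}=\mathbf K
\qquad(\mathbf 0\le\mathbf w\le\mathbf w'\le\mathbf 1). \tag{2}
$$

For $\mathbf w=\mathbf 1_{\mathcal S}$, the matrix inversion lemma gives $\mathbf V_{\mathbf w}=\mathbf K-\mathbf K_{\mathcal C,\mathcal S}(\mathbf K_{\mathcal S,\mathcal S}+\lambda\mathbf I)^{-1}\mathbf K_{\mathcal S,\mathcal C}$. As $\mathbf T\mathbf K_{\mathcal C,\mathcal S}=\mathbf K_{\mathcal E,\mathcal S}$, (1) becomes

$$
\boldsymbol\Sigma_{\mathcal E}(\mathcal S)=\mathbf R_0+\mathbf T\mathbf V_{\mathbf 1_{\mathcal S}}\mathbf T^{\mathsf H}. \tag{3}
$$

This standard decomposition also appears as [1, Eq. (80)].

### B. Cost Functions for Sensor Placement

The two costs of [1] are

$$
J_{\rm MSE}(\mathcal S)=\operatorname{tr}\boldsymbol\Sigma_{\mathcal E}(\mathcal S),\qquad
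J_{\rm ENT}(\mathcal S)=\log\det\boldsymbol\Sigma_{\mathcal E}(\mathcal S).
$$

We connect them through the regularized cost

$$
J_\tau(\mathcal S)=\log\det\left(\boldsymbol\Sigma_{\mathcal E}(\mathcal S)+\tau\mathbf I\right),\qquad\tau>0.
$$

By (2) and (3), all these costs decrease monotonically in $\mathcal S$.

Write $\Delta_jJ(\mathcal S)=J(\mathcal S)-J(\mathcal S\cup\{j\})$ for the gain of sensor $j$. As in [1] and [4], $J$ is called *$\alpha$-supermodular* if

$$
\Delta_jJ(\mathcal A)\ge\alpha\,\Delta_jJ(\mathcal B)
\qquad\text{for all }\mathcal A\subseteq\mathcal B\subseteq\mathcal C,\ j\in\mathcal C\setminus\mathcal B. \tag{4}
$$

For a decreasing cost, (4) remains true when $\alpha$ is reduced.

## III. Performance Guarantees for Greedy Method

### A. Supermodularity Bounds

Theorems 1–3 are numbered as in [1]. The first is a known result that explains the role of $\alpha$. It is not used to prove the others.

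*Theorem 1 ([4]):* Let $J$ be monotonically decreasing and $\alpha$-supermodular with $0\le\alpha\le1$, and let $J^*$ be its minimum over sets of at most $L\ge1$ sensors. Let $\mathcal S^{(k)}$ be obtained from $\emptyset$ by $k\le N$ steps, each adding a sensor of largest gain. Then

$$
J(\mathcal S^{(k)})-J^*\le e^{-\alpha k/L}\left(J(\emptyset)-J^*\right).
$$

*Proof:* See Appendix C. □

The remaining theorems use the constant

$$
\beta=\frac{\lambda_{\min}(\bar{\mathbf K})}{\lambda_{\max}(\bar{\mathbf K})}\cdot
\frac{\lambda_{\min}(\mathbf K)}{\lambda_{\max}(\mathbf K)}\cdot
\frac{1}{1+\lambda^{-1}\lambda_{\min}(\mathbf K)}. \tag{5}
$$

*Theorem 2:* If $\mathbf K\succ\mathbf 0$ and $\mathbf K_{\mathcal E,\mathcal C}\ne\mathbf 0$, then $J_{\rm MSE}$ is $\beta$-supermodular.

*Proof:* See Appendix B. □

*Theorem 3:* If $\mathbf K\succ\mathbf 0$, $\mathbf K_{\mathcal E,\mathcal C}\ne\mathbf 0$, and $\mathbf K_{\mathcal E,\mathcal E}\succ\mathbf 0$, then $J_{\rm ENT}$ is $\alpha_0$-supermodular, where

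$$
\alpha_0=\frac{\lambda_{\min}(\mathbf K_{\mathcal E,\mathcal E})}{\lambda_{\max}(\boldsymbol\Sigma_{\mathcal E}(\mathcal C))}\,\beta. \tag{6}
$$

*Proof:* See Appendix B. □

Theorem 2 is exactly [1, Theorem 2]. The constant in [1, Theorem 3] is

$$
\frac{\alpha_0}{1+\lambda^{-1}\max_j[\mathbf K]_{j,j}},
$$

so Theorem 3 implies that result and improves it whenever $\beta>0$. Both theorems are limits of the following one.

*Theorem 4:* If $\mathbf K\succ\mathbf 0$, $\mathbf K_{\mathcal E,\mathcal C}\ne\mathbf 0$, and $\tau>0$, then $J_\tau$ is $\alpha_\tau$-supermodular, where

$$
\alpha_\tau=\frac{\lambda_{\min}(\mathbf K_{\mathcal E,\mathcal E})+\tau}{\lambda_{\max}(\boldsymbol\Sigma_{\mathcal E}(\mathcal C))+\tau}\,\beta. \tag{7}
$$

*Proof:* See Appendix A. □

### B. Comparison With Published Proof

The entropy proof in [1] uses the ordering $\boldsymbol\Sigma_{\mathcal E}(\mathcal C)\succeq\boldsymbol\Sigma_{\mathcal E}(\mathcal S)\succeq\mathbf K_{\mathcal E,\mathcal E}$, stated as its Eq. (78) and applied in its Eqs. (76) and (77). By (2) and (3), the true ordering is the opposite one. With the direction corrected, those estimates give $\lambda_{\min}(\boldsymbol\Sigma_{\mathcal E}(\mathcal C))/\lambda_{\max}(\mathbf K_{\mathcal E,\mathcal E})$ in place of the fraction in (6). This is never larger and can be much smaller. Thus, the printed constant is valid, by Theorem 3, but it does not follow from the printed estimates.

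The loss comes from bounding the covariances of the two regions separately, although they shrink together. We instead follow one matrix that contains both, denoted by $\mathbf F_{\mathbf w}$ in Appendix A. For binary $\mathbf w$, its nonzero eigenvalues are the posterior squared canonical correlations [14] between the field at $\mathcal C$ and the field at $\mathcal E$ with added noise of variance $\tau$. These eigenvalues can only decrease as sensors are added. It therefore suffices to estimate them with no sensors and with all sensors, which produces the fraction in (7).

As an example, take $\mathcal C=\mathcal E$ and $\mathbf K=\sigma\mathbf I$. Then $\boldsymbol\Sigma_{\mathcal E}(\mathcal C)=\frac{\sigma\lambda}{\sigma+\lambda}\mathbf I$, and (6) gives $\alpha_0=1$. This is best possible, as (4) with $\mathcal A=\mathcal B$ shows. The constant printed in [1] equals $\lambda/(\sigma+\lambda)$, and the corrected estimates give its cube.

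As in [1], the bounds are zero when $\bar{\mathbf K}$ is singular, which always happens if $N>M$.

## IV. Conclusion

For positive definite prior covariances, we derived both supermodularity bounds of [1] from a single inequality for a regularized log determinant. Working with derivatives removes the rank-1 updates, the logarithm estimates, and the block-matrix argument of the original proofs. The monotonicity of the canonical correlations establishes the published entropy constant and removes its last factor.

## Appendix A
## Proof of Theorem 4

Put $\mathbf R=\mathbf R_0+\tau\mathbf I\succ\mathbf 0$. For $\mathbf w\in[0,1]^N$, define

$$
\boldsymbol\Sigma_{\mathbf w}=\mathbf R+\mathbf T\mathbf V_{\mathbf w}\mathbf T^{\mathsf H},\qquad
\mathbf H_{\mathbf w}=\mathbf T^{\mathsf H}\boldsymbol\Sigma_{\mathbf w}^{-1}\mathbf T,\qquad
\mathbf F_{\mathbf w}=\mathbf V_{\mathbf w}^{1/2}\mathbf H_{\mathbf w}\mathbf V_{\mathbf w}^{1/2},
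$$

and let $f(\mathbf w)=\log\det\boldsymbol\Sigma_{\mathbf w}$. By (3), $f(\mathbf 1_{\mathcal S})=J_\tau(\mathcal S)$.

*1) The extreme eigenvalues of $\mathbf F_{\mathbf w}$ are nonincreasing in $\mathbf w$.* Let $\mathbf G=\mathbf T^{\mathsf H}\mathbf R^{-1}\mathbf T\succeq\mathbf 0$, which does not depend on $\mathbf w$. Multiplying $\boldsymbol\Sigma_{\mathbf w}\mathbf R^{-1}\mathbf T=\mathbf T(\mathbf I+\mathbf V_{\mathbf w}\mathbf G)$ on the left by $\mathbf T^{\mathsf H}\boldsymbol\Sigma_{\mathbf w}^{-1}$ gives

$$
\mathbf G=\mathbf H_{\mathbf w}(\mathbf I+\mathbf V_{\mathbf w}\mathbf G). \tag{8}
$$

The eigenvalues $g$ of $\mathbf V_{\mathbf w}\mathbf G$ are those of $\mathbf G^{1/2}\mathbf V_{\mathbf w}\mathbf G^{1/2}$. They are therefore nonnegative, and by (2) the smallest and the largest are nonincreasing in $\mathbf w$. By (8), $\mathbf F_{\mathbf w}$ is similar to

$$
\mathbf V_{\mathbf w}\mathbf H_{\mathbf w}=\mathbf V_{\mathbf w}\mathbf G(\mathbf I+\mathbf V_{\mathbf w}\mathbf G)^{-1},
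$$

whose eigenvalues are $g/(1+g)$. This expression increases with $g$, which proves the claim.

Consequently, estimating at the two endpoints with $\mathbf T^{\mathsf H}\mathbf T=\bar{\mathbf K}$, we obtain

$$
\begin{aligned}
\lambda_{\min}(\mathbf F_{\mathbf w})&\ge\lambda_{\min}(\mathbf F_{\mathbf 1})\ge
\frac{\lambda_{\min}(\bar{\mathbf K})\,\lambda_{\min}(\mathbf V_{\mathbf 1})}{\lambda_{\max}(\boldsymbol\Sigma_{\mathbf 1})}=:a,\\
\lambda_{\max}(\mathbf F_{\mathbf w})&\le\lambda_{\max}(\mathbf F_{\mathbf 0})\le
\frac{\lambda_{\max}(\bar{\mathbf K})\,\lambda_{\max}(\mathbf K)}{\lambda_{\min}(\boldsymbol\Sigma_{\mathbf 0})}=:b.
\end{aligned} \tag{9}
$$

Here $\boldsymbol\Sigma_{\mathbf 0}=\mathbf K_{\mathcal E,\mathcal E}+\tau\mathbf I$, $\boldsymbol\Sigma_{\mathbf 1}=\boldsymbol\Sigma_{\mathcal E}(\mathcal C)+\tau\mathbf I$, and $\lambda_{\min}(\mathbf V_{\mathbf 1})=\lambda_{\min}(\mathbf K)/(1+\lambda^{-1}\lambda_{\min}(\mathbf K))$. Hence $a\ge0$, $b>0$, and $a/b=\alpha_\tau$.

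*2) Differentiate.* Since $\partial_j\mathbf V_{\mathbf w}=-\lambda^{-1}\mathbf V_{\mathbf w}\mathbf e_j\mathbf e_j^{\mathsf T}\mathbf V_{\mathbf w}$ and $\partial_jf=\operatorname{tr}(\boldsymbol\Sigma_{\mathbf w}^{-1}\partial_j\boldsymbol\Sigma_{\mathbf w})$, we have

$$
-\lambda\,\partial_jf(\mathbf w)=[\mathbf V_{\mathbf w}\mathbf H_{\mathbf w}\mathbf V_{\mathbf w}]_{j,j}
=[\mathbf V_{\mathbf w}^{1/2}\mathbf F_{\mathbf w}\mathbf V_{\mathbf w}^{1/2}]_{j,j}.
$$

By (9), this lies between $a[\mathbf V_{\mathbf w}]_{j,j}$ and $b[\mathbf V_{\mathbf w}]_{j,j}$. Thus, for $\mathbf w\le\mathbf w'$, (2) gives

$$
-\lambda\,\partial_jf(\mathbf w)\ \ge\ a[\mathbf V_{\mathbf w}]_{j,j}\ \ge\ a[\mathbf V_{\mathbf w'}]_{j,j}\ \ge\ \frac ab\left(-\lambda\,\partial_jf(\mathbf w')\right). \tag{10}
$$

*3) Integrate.* Let $\mathcal A\subseteq\mathcal B$ and $j\notin\mathcal B$. In (10), take $\mathbf w=\mathbf 1_{\mathcal A}+s\mathbf e_j$ and $\mathbf w'=\mathbf 1_{\mathcal B}+s\mathbf e_j$. Integrating over $s\in[0,1]$ gives $\Delta_jJ_\tau(\mathcal A)\ge\alpha_\tau\Delta_jJ_\tau(\mathcal B)$. □

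## Appendix B
## Proof of Theorems 2 and 3

Inequality (4) is unchanged if a constant is added to $J$ or if $J$ is multiplied by a positive number. It is also preserved when $J$ and $\alpha$ converge.

For Theorem 2, let $\tau\to\infty$ in Theorem 4. Then $\alpha_\tau\to\beta$. If $\sigma_1,\dots,\sigma_M$ are the eigenvalues of $\boldsymbol\Sigma_{\mathcal E}(\mathcal S)$, then

$$
\tau\left(J_\tau(\mathcal S)-M\log\tau\right)=\sum_{i=1}^M\tau\log(1+\sigma_i/\tau)\ \longrightarrow\ J_{\rm MSE}(\mathcal S).
$$

For Theorem 3, choose $\varepsilon\in(0,1]$ with $\mathbf V_{\mathbf 1}\succeq\varepsilon\mathbf K$. By (2) and (3), $\boldsymbol\Sigma_{\mathcal E}(\mathcal S)\succeq\varepsilon\mathbf K_{\mathcal E,\mathcal E}\succ\mathbf 0$ for every $\mathcal S$. Therefore $J_\tau\to J_{\rm ENT}$ and $\alpha_\tau\to\alpha_0$ as $\tau\to0$. □

*Remark:* Theorem 2 alone needs neither (8) nor a limit. For $f(\mathbf w)=\operatorname{tr}(\mathbf R_0+\mathbf T\mathbf V_{\mathbf w}\mathbf T^{\mathsf H})$, we have $-\lambda\,\partial_jf=[\mathbf V_{\mathbf w}\bar{\mathbf K}\mathbf V_{\mathbf w}]_{j,j}$. By (2), inequality (10) then holds with $a=\lambda_{\min}(\bar{\mathbf K})\lambda_{\min}(\mathbf V_{\mathbf 1})$ and $b=\lambda_{\max}(\bar{\mathbf K})\lambda_{\max}(\mathbf K)$, and $a/b=\beta$. Step 3 completes the proof. This is a weighted, infinitesimal form of the argument in [6].

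## Appendix C
## Proof of Theorem 1

We include the standard argument [2], [4] for completeness. Let $\mathcal S^*$ attain $J^*$, and let $\delta_k=J(\mathcal S^{(k)})-J^*$. Add the at most $L$ elements of $\mathcal S^*\setminus\mathcal S^{(k)}$ to $\mathcal S^{(k)}$ one at a time. By (4) and the greedy rule, $\alpha$ times each gain is at most $\delta_k-\delta_{k+1}$. By monotonicity, the gains sum to at least $\delta_k$. Hence $\alpha\delta_k\le L(\delta_k-\delta_{k+1})$, and so $\delta_k\le(1-\alpha/L)^k\delta_0\le e^{-\alpha k/L}\delta_0$. □

## References

[1] T. Nishida, N. Ueno, S. Koyama, and H. Saruwatari, "Region-restricted sensor placement based on Gaussian process for sound field estimation," *IEEE Trans. Signal Process.*, vol. 70, 2022, doi: 10.1109/TSP.2022.3156012.

[2] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions," *Math. Program.*, vol. 14, no. 1, pp. 265–294, 1978.

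[3] A. Das and D. Kempe, "Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection," *J. Mach. Learn. Res.*, vol. 19, 2018.

[4] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Trans. Signal Process.*, vol. 66, no. 1, pp. 34–47, 2018.

[5] L. F. O. Chamon and A. Ribeiro, "Approximate supermodularity bounds for experimental design," in *Proc. Conf. Neural Inform. Process. Syst.*, 2017, pp. 5403–5412.

[6] L. F. O. Chamon, G. J. Pappas, and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," 2019, arXiv:1912.03799.

[7] M. El Halabi and S. Jegelka, "Optimal approximation for unconstrained non-submodular minimization," 2019, arXiv:1905.12145.

[8] G. Gupta, S. Pequito, and P. Bogdan, "Approximate submodular functions and performance guarantees," 2018, arXiv:1806.06323.

[9] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," in *Proc. Conf. Uncertainty Artif. Intell.*, 2005.

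[10] J. Jagalur-Mohan and Y. Marzouk, "Batch greedy maximization of non-submodular functions: Guarantees and applications to experimental design," 2020, arXiv:2006.04554.

[11] M. R. Kirchner, J. P. Hespanha, and D. Garagić, "Heterogeneous measurement selection for vehicle tracking using submodular optimization," 2019, arXiv:1910.09140.

[12] H. Hassani, M. Soltanolkotabi, and A. Karbasi, "Gradient methods for submodular maximization," in *Proc. Conf. Neural Inform. Process. Syst.*, 2017, pp. 5841–5851.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2013.

[14] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, pp. 321–377, 1936.
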